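# Sure fairness in two-player zero-sum games with bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated zero-sum games in which each of the $m$ rows must have been played at least $\lfloor\alpha t/m\rfloor$ times by every round $t$, with probability one. Existing guarantees for fair games constrain only the probabilities of play. Constraining the actual counts makes a player predictable, and we determine what an opponent gains from this.

For every payoff matrix, the optimal anytime regret against the fair value is bounded, $\Theta(\log T)$ or $\Theta(\sqrt T)$. The last case occurs exactly when the shadow prices of the fairness floors are not unique. Under bandit feedback, one algorithm attains $O(\log^2T)$ on every game with unique shadow prices and $O(\sqrt T)$ on all others. A second attains $O(\log T)$ on every non-degenerate game, including those with mixed equilibria.

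When both players have quotas, the square-root term becomes typical. In almost every game in which both players' floors bind, one player earns $\Theta(\sqrt T)$ more than its fair value. The winner is determined by the sign of the value of a Schur complement of the payoff matrix. It earns this advantage even if it must learn the payoffs while its opponent knows them.

## 1 Introduction

A player learning an unknown zero-sum game from bandit feedback can guarantee regret $\widetilde O(\sqrt T)$ relative to the value (O'Donoghue et al., 2021), and $O(\log^2T)$ on each fixed game (Zhang, 2026). Akash and Gajane (2026) added fairness to this problem: rows represent groups, and each must receive probability at least $\alpha/m$. Assuming that the opponent cooperates during exploration, they prove regret $\widetilde O(T^{2/3})$, and logarithmic regret when a single row lies above the floor.

A floor on probabilities does not guarantee service. With constant probability, a group held at the floor is short of its share by order $\sqrt t$ at time $t$. The single-agent model of Patil et al. (2021), which Akash and Gajane cite as a parallel to theirs, constrains the actual counts at every round. We call this *sure fairness*. Without an opponent it allows bounded regret, because quotas can be served on a timetable.

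In a game, a timetable can be exploited. The player must randomize, the counts then fluctuate, and the opponent sees each correction coming. We ask when sure fairness and fast learning remain compatible, and what happens when both players face this difficulty.

**Technical approach.** We treat the floor as a control variable. Raising it for underserved rows and lowering it for the others stabilizes the counts. These adjustments cancel in payoff exactly when the fair value is locally affine in the floor. If the opponent also has quotas, adjusting one's own floor changes the price the opponent pays to meet them. A Schur complement describes this effect, and only one player can use it safely.

**Contributions.**

1. We classify every finite game by the regret that sure fairness forces (Theorem 1).
2. We give surely fair learning algorithms that need neither the horizon nor a cooperative opponent (Theorems 2 and 3). With Theorem 1, they show that polylogarithmic regret is possible if and only if shadow prices are unique.
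3. For almost every game with two-sided quotas that bind on both sides, we find the order and the sign of the optimal regret, with or without learning (Theorem 4). Two-sided fairness is a direction proposed by Akash and Gajane.

## 2 Problem setup

### 2.1 Zero-sum games with bandit feedback

Let $A\in[0,1]^{m\times\ell}$, $m\ge2$, have columns $a_1,\dots,a_\ell$. In round $t$ the learner chooses $p_t\in\Delta_m$. The opponent chooses $j_t$ knowing $A$, the past and $p_t$. Then $i_t\sim p_t$ is drawn, and the learner observes $j_t$ and a reward $r_t\in[0,1]$ with conditional mean $A(i_t,j_t)$. Unless stated otherwise, policies do not know the horizon.

Positive constants $c,C$ may change between lines. They depend on the game and the fairness levels, but not on the horizon or the opponent. We write $dX_t=X_t-X_{t-1}$.

Let $H\ge2$ and $L\ge\log H$, and fix finitely many martingales with bounded increments. By Azuma's inequality and a union bound, with probability at least $1-1/H$ each of them moves by at most $C\sqrt{sL}$ over every interval of $s$ steps among the first $H$. We call this the *good event* for the martingales appearing in a proof.

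### 2.2 Sure fairness and fair regret

Fix $\alpha\in(0,1)$, $b=\alpha/m$ and $\mathbf b=b\mathbf 1$. Let $N_i(t)$ count the plays of row $i$ up to round $t$. Its *surplus* is $S_i(t)=N_i(t)-bt$.

**Definition 1 (Sure fairness).** A policy is *surely fair* if, with probability one, $N_i(t)\ge\lfloor bt\rfloor$ for all $i$ and $t$. Equivalently, $S_i(t)>-1$.

We keep the benchmark of Akash and Gajane:
$$V^\star=\max_{p\in\Delta_m,\ p\ge\mathbf b}\ \min_{q\in\Delta_\ell}p^\top Aq,\qquad R_T=\sup_{\text{opponents}}\mathbb E\sum_{t\le T}\bigl(V^\star-A(i_t,j_t)\bigr).$$

### 2.3 Shadow prices

For a floor vector $f\ge0$ with $\|f\|_1<1$, let $P(f)=\{p\in\Delta_m:p\ge f\}$. Put $\lambda(q)=\max_i(Aq)_i\,\mathbf 1-Aq$ and
$$F(f,q)=\max_{p\in P(f)}p^\top Aq=\max_i(Aq)_i-\lambda(q)\cdot f,\qquad V(f)=\min_qF(f,q).$$
Thus $V(\mathbf b)=V^\star$. Let $Q^\star$ be the set of minimizers at $\mathbf b$. For $q\in Q^\star$ we call $\lambda(q)$ a vector of *shadow prices*. It satisfies
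$$p^\top Aq=V^\star-\lambda(q)\cdot(p-\mathbf b)\qquad\text{for all }p\in\Delta_m.\tag{1}$$
In particular, every surely fair policy has $R_T\ge-m$.

**Definition 2 (Regular games and exposed rows).** The game is *regular* if $\lambda=\lambda(q)$ is the same for all $q\in Q^\star$. By (1), so is $w=Aq$. In a regular game, row $i$ is *exposed* if $\lambda_i>0$ and $\min_jA(i,j)<w_i$.

An exposed row is costly to serve, and more costly if the opponent anticipates it.

Let $\bar\delta=\frac14\min\{b,1-\alpha\}$, and let $z$ range over $\{\pm e_1,\dots,\pm e_m\}$. For $0\le\delta\le2\bar\delta$, define the *defect*
$$D(\delta)=V^\star-\frac1{2m}\sum_zV(\mathbf b+\delta z).$$

**Lemma 1 (Moving the floor).**

(a) $D(\delta)\ge0$. If $D(\delta)=0$, every $q\in Q^\star$ is optimal at every floor $\mathbf b+\delta z$, and $V(\mathbf b+\delta z)=V^\star-\delta\lambda(q)\cdot z$.

(b) In a regular game, $V(f)=V^\star-\lambda\cdot(f-\mathbf b)$ near $\mathbf b$. Hence $D(\delta)=0$ for small $\delta$.

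(c) In an irregular game, $D(\delta)\ge c\delta$.

*Proof.* For $q\in Q^\star$ we have $V(\mathbf b+\delta z)\le F(\mathbf b+\delta z,q)=V^\star-\delta\lambda(q)\cdot z$. The right sides average to $V^\star$, which gives (a). If $q,q'\in Q^\star$ and $\lambda_i(q)>\lambda_i(q')$, use $q'$ for $z=-e_i$ and $q$ for the other $z$ to get (c).

For (b), cover $\Delta_\ell$ by the polytopes on which a given row is a best response. Each $F(f,\cdot)$ is linear on each polytope, so its minimum is attained at one of finitely many vertices that do not depend on $f$. For $f$ near $\mathbf b$, only vertices in $Q^\star$ can attain it. ∎

### 2.4 Repair and steering

The following rule of Patil et al. (2021) *repairs* a policy $\pi$. If some surplus is negative, play a least-played row and hide this *forced* round from $\pi$. Otherwise follow $\pi$. Its cost is controlled by the following quantity, computed for the unrepaired policy:
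$$\bar R_T(\pi)=\sup_{\text{opponents}}\mathbb E\Bigl[\sum_{t\le T}\bigl(V^\star-A(i_t,j_t)\bigr)+\frac2{1-\alpha}\sum_i\max_{0\le t\le T}(-S_i(t))\Bigr].$$

**Lemma 2 (Repair).** Any policy that plays a least-played row whenever a surplus is negative is surely fair. The repair of $\pi$ has $R_T\le\bar R_T(\pi)+2m/(1-\alpha)$.

*Proof.* Suppose some surplus is negative at time $t$, and let $s<t$ be the last time at which none was. Rounds $s+2,\dots,t$ play least-played rows, so
$$\min_iN_i(t)\ge bs+\lfloor(t-s-1)/m\rfloor\ge bs+(t-s)/m-1>bt-1.$$

Now consider a time with $n$ unforced and $\Phi$ forced rounds so far. Let $S^\pi$ be the surplus of the unforced sequence. At its last forced play, row $i$ had negative surplus. It has therefore been forced at most $1+b\Phi+\max_{s\le n}(-S_i^\pi(s))$ times. Summing over $i$,
$$(1-\alpha)\Phi\le m+\sum_i\max_{s\le n}(-S^\pi_i(s)).\tag{2}$$
The unforced rounds form a play of $\pi$ against some opponent. The first $T$ of them differ from the first $T$ actual rounds by removing $\Phi$ rounds and adding $\Phi$ others, where $\Phi$ is evaluated at time $T$. This changes the regret by at most $2\Phi$. ∎

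To keep deficits small we use a biased coin in the style of Efron (1971). Some plays will be *credited*. Let $Y_{t,i}$ be the number of credited plays of row $i$ minus $bt$, so that $Y_{t,i}\le S_i(t)$.

**Steering with gain $\delta_t\in[0,\bar\delta]$, determined by the past.**

1. Draw a row $k$ uniformly. Set $z_t=e_k$ if $Y_{t-1,k}<0$, and $z_t=-e_k$ otherwise. The floor is $f_t=\mathbf b+\delta_tz_t$.
2. Choose any $p_t=f_t+(1-\|f_t\|_1)\tilde p_t$ with $\tilde p_t\in\Delta_m$, and draw $\tilde\imath_t\sim\tilde p_t$.
3. With probability $f_{t,i}$, play row $i$ and credit it. With the remaining probability, play $\tilde\imath_t$.

Step 2 is the reparametrization of Akash and Gajane, applied to a moving floor. Note that $Y_t-\sum_{s\le t}\delta_sz_s$ is a martingale.

**Lemma 3 (Steering).** We have $\mathbb E\max_{t\le T}\|Y_t\|\le C\sqrt T$. On the good event, for all $t\le H$:

- $\|Y_t\|\le C\sqrt{tL}$;
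- $\|Y_t\|\le C(L/\delta_0+\sqrt{nL})$ if $\delta_s\ge\delta_0>0$ in all but $n$ of the first $t$ rounds.

*Proof.* Coordinate $i$ has drift $\delta_t/m$ toward zero. Let $M$ be its martingale part. If $|Y_{t,i}|>1$, let $s<t$ be the last time with $|Y_{s,i}|\le1$. The coordinate keeps its sign on $[s+1,t]$, so
$$|Y_{t,i}|\le2+|M_t-M_{s+1}|-\frac1m\sum_{r=s+2}^t\delta_r.$$
Doob's inequality and the good event give the first two bounds. For the third, maximize $C\sqrt{rL}-\delta_0(r-n)^+/m$ over $r$. ∎

## 3 Price of sure fairness

**Theorem 1 (Trichotomy).** Let $A$ be known to the learner.

(i) If the game is irregular, every surely fair policy has $R_T\ge c\sqrt T-C$, even if it knows $T$. Regret $O(\sqrt T)$ is attainable.

(ii) If it is regular with an exposed row, every surely fair policy has $R_T\ge c\log T$ for all $T$ outside a set of density zero. Regret $O(\log T)$ is attainable.

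(iii) If it is regular with no exposed row, bounded regret is attainable.

Here and in Section 5 we use an elementary identity. For any real sequence with $Z_0=0$,
$$-\sum_{t\le\tau}Z_{t-1}\,dZ_t=\tfrac12(Q_\tau-Z_\tau^2),\qquad Q_\tau:=\sum_{t\le\tau}(dZ_t)^2.\tag{3}$$

*Proof.* **Step 1 (Square-root lower bound).** Take $q,q'\in Q^\star$ with different shadow prices $\bar\lambda+u$ and $\bar\lambda-u$. Then $|u_i|\le\min\{\bar\lambda_i,1/2\}$.

Put $Z_t=u\cdot S(t)$. A play of row $i$ changes $Z$ by $u_i-b\sum_ku_k\in[-1,1]$. These $m$ numbers cannot all vanish, since that would give $u=\alpha u$. Every row is played at least $\lfloor bT\rfloor$ times, so $Q_T\ge cT$ for large $T$.

Let $\tau$ be the first time $t\le T$ with $|Z_t|\ge\sqrt T$, or $T$ if there is none. Set $h_t=-Z_{t-1}/\sqrt T$ for $t\le\tau$ and $h_t=-\operatorname{sign}Z_\tau$ afterwards. The opponent plays $\frac{1+h_t}2q+\frac{1-h_t}2q'$. By (1), the regret is the expectation of
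$$\bar\lambda\cdot S(T)+\sum_th_t\,dZ_t\ \ge\ |Z_T|+\sum_th_t\,dZ_t-2m\ \ge\ |Z_\tau|+\frac{Q_\tau-Z_\tau^2}{2\sqrt T}-2m.$$
The first inequality uses $S_i\ge|S_i|-2$, and the second uses (3). If the threshold is reached, the right side is at least $(\sqrt T-1)/2-2m$. Otherwise it is at least $Q_T/(2\sqrt T)-2m$.

**Step 2 (Logarithmic lower bound).** Let row $i$ be exposed, and put $\phi(p)=p\cdot w-\min_jp\cdot a_j\ge0$. Against an opponent who best responds to $p_t$, (1) gives
$$R_T\ge\lambda\cdot\mathbb ES(T)+\mathbb E\sum_{t\le T}\phi(p_t).$$
Hence $\lambda_i\mathbb ES_i(T)$ and $\mathbb E\sum_{t\le T}\phi(p_t)$ are both at most $R_T+m$.

Since $\phi(e_i)>0$, there is $\eta\in(0,1)$ with $\phi(p)\ge\eta$ whenever $p_i>1-\eta$. Define $\theta$ by $\eta e^{\theta b}=2$, and let $W_t=e^{-\theta S_i(t)}\le e^\theta$. If $p_{t+1,i}\le1-\eta$, the conditional mean of $W_{t+1}$ is at least $2W_t$. Thus in all cases
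$$\mathbb EW_{t+1}\ge2\,\mathbb EW_t-(2e^\theta/\eta)\,\mathbb E\phi(p_{t+1}).$$
Summing over $t<T$ and using Jensen's inequality,
$$\sum_{t<T}e^{-\theta(R_t+m)/\lambda_i}\le\sum_{t<T}\mathbb EW_t\le C(R_T+m+1).$$
Let $E=\{t:R_t<\frac{\lambda_i}{2\theta}\log t\}$. For $T\in E$, the display gives $|E\cap[1,T]|=O(\sqrt T\log T)$. The same bound follows for every $T$ by passing to the largest element of $E\cap[1,T]$.

**Step 3 (Upper bounds).** Independent draws from a fair maximin strategy give $\bar R_T=O(\sqrt T)$ by Doob's inequality.

In a regular game, steer with a fixed $\delta>0$ of zero defect and play a maximin strategy of $P(f_t)$. The regret is at most $\mathbb E\sum_t\delta\lambda\cdot z_t=\lambda\cdot\mathbb EY_T$. Lemma 3 with $H=T$ gives $\bar R_T=O(\log T)$.

Apply Lemma 2 in both cases. Part (iii) is proved in Appendix A. ∎

**Example 1.** Every one-column game, the setting of Patil et al., is in class (iii). Example 1 of Akash and Gajane has $\lambda=(0,0.2,0.1)$ and an exposed second row, so it is in class (ii). For the matrix with rows $(1,1),(1,0),(0,1)$, every $q$ is optimal and $\lambda(q)=(0,q_2,q_1)$. This game is in class (i) for every $\alpha$.

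## 4 Steer-OPB and Steer-OGD: learning under sure fairness

Both algorithms restart in runs of length $H=2^L$, for $L=1,2,4,\dots$. The concatenation of the runs is then repaired by Lemma 2. The quantity $\bar R$ is subadditive over runs, and a run begun by time $T$ has $L=O(\log T)$. It therefore suffices to bound $\bar R_T$ for all $T\le H$ within one run.

Under steering, $g_t=r_te_{i_t}/p_{t,i_t}$ is an unbiased estimate of $a_{j_t}$ with $\|g_t\|_1\le2/b$. Let $\hat a_j$ be its average over the $n_j$ plays of column $j$ so far, or zero if there are none. For a known constant $C_0=C_0(m,\ell,\alpha)\ge1$, the good event gives
$$\|\hat a_j-a_j\|_\infty\le\varepsilon_j:=C_0\sqrt{L/\max\{n_j,1\}}.$$

### 4.1 General regret bound

We use the following result as a black box.

> **Zhang (2026, Theorem 1).** Algorithm OPB observes only the opponent's actions and its own actions and rewards. On every finite matrix game $B$ with entries and rewards in $[-1,1]$, its expected regret against the value is at most $C(B)\log^2(eT)$ for every $T$. The same constant applies to every adaptive opponent and every reward process with the correct conditional means.

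**Algorithm 1: Steer-OPB (one run).** Let $J$ be the set of columns played at least $L^2$ times. While $J$ is empty, play uniformly with gain $0$. Each change of $J$ begins a new *stage*, played as follows.

1. Compute the defect $\hat D$ of the estimated game restricted to $J$. Let $\delta$ be the largest of $\bar\delta,\bar\delta/2,\dots$ with $\delta\ge L^{-1/4}$ and $\hat D(\delta)\le2C_0/\sqrt L$. Put $\delta=0$ if there is none.
2. For each $z$, start a fresh copy of OPB with $m$ rows and column set $J$.
3. Steer with gain $\delta$, taking $\tilde p_t$ from copy $z_t$. If $j_t\in J$, give $(\tilde\imath_t,j_t,r_t)$ to that copy. Otherwise withhold the round.

**Theorem 2 (Learning in all games).** Steer-OPB is surely fair. It has $R_T=O(\sqrt T)$ on every game and $R_T=O(\log^2T)$ on every regular game.

*Proof.* Runs with bounded $L$ contribute a constant, so let $L$ be large.

**Step 1 (Identifying the gain).** Write $V_J(\cdot)$ for the value function of the subgame $A_J$. Call a stage *accurate* if its initial estimates on $J$ are within $C_0/\sqrt L$. All stages are accurate on the good event.

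In an accurate stage, $\hat D$ is within $2C_0/\sqrt L$ of the defect of $A_J$. By Lemma 1, $\delta$ is therefore a number $\delta_J$ independent of $L$. It is zero if $A_J$ is irregular, and is the largest grid point of zero defect otherwise. In either case, $V_J(f_t)=V_J(\mathbf b)-\delta\lambda_J\cdot z_t$ for a fixed shadow-price vector $\lambda_J$ of $A_J$.

**Step 2 (Regret of the copies).** With $f=\mathbf b+\delta_Jz$, copy $z$ faces the matrix with entries $f\cdot a_j+(1-\|f\|_1)A(i,j)$, whose value is $V_J(f)$. Only finitely many such matrices occur.

The copy runs for a random number of rounds. Extend its play to $H$ rounds against a minimax strategy. This cannot decrease its expected regret, which is therefore $O(L^2)$ conditionally on the start of the stage.

At most $\ell L^2$ rounds are withheld or precede the first stage. In expectation we may replace $\delta z_t$ by $dY_t$, which telescopes within each of the at most $\ell$ stages. Hence
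$$\bar R_T\le CL^2+\mathbb E\Bigl[C\max_{t\le T}\|Y_t\|-\sum_{t\le T:\,J_t\ne\emptyset}\bigl(V_{J_t}(\mathbf b)-V^\star\bigr)\Bigr].\tag{4}$$
Since $V_J(\mathbf b)\ge V^\star$, Lemma 3 gives $\bar R_T=O(L^2+\sqrt T)$.

**Step 3 (Regular games).** If $V_J(\mathbf b)=V^\star$, the optimal column strategies of $A_J$ belong to $Q^\star$, so $A_J$ is regular. Thus $\delta_J=0$ implies $V_J(\mathbf b)\ge V^\star+c$.

Let $n$ be the number of rounds in stages with $\delta_J=0$. On the good event, Lemma 3 bounds the bracket in (4) by $C\bigl(L+\sqrt{(n+\ell L^2)L}\bigr)-cn=O(L^2)$. ∎

### 4.2 Logarithmic bound for non-degenerate games

For a fair equilibrium $(p^\star,q^\star)$, let $\mathcal S=\{i:p_i^\star>b\}$ and $\mathcal J=\operatorname{supp}q^\star$. Let $I$ be the complement of $\mathcal S$. The game is *non-degenerate* if:

- $Aq^\star$ is maximal exactly on $\mathcal S$;
- $A^\top p^\star$ is minimal exactly on $\mathcal J$;
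- the matrix $M_{\mathcal B}=\begin{pmatrix}A_{\mathcal S\mathcal J}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$ is square and invertible.

This holds for almost every $A$ (Akash and Gajane, Appendix B). By complementary slackness the equilibrium is then unique, so the game is regular. We place no restriction on $|\mathcal S|$.

**Lemma 4 (Two-scale learner).** Let $P\subseteq\Delta_m$ be closed and convex, let $\hat u\in P$, and let $L\le n\le H$. There is an online rule choosing $p_t\in P$ such that, for any sequence of at most $n$ vectors with $\|g_t\|_1\le2/b$ and any $u\in P$,
$$\sum_tg_t\cdot(u-p_t)\le C\min\bigl\{1+n\|u-\hat u\|^2,\ \sqrt{nL}\bigr\}.$$

We call $\hat u$ the *center*. Appendix B gives the construction.

**Algorithm 2: Steer-OGD (one run).** Play uniformly with gain $0$ for $L$ rounds. Maintain the optimistic matrix $\bar A$ with columns $\bar a_j=\min\{\hat a_j+\varepsilon_j\mathbf 1,\mathbf 1\}$. For $n=L,2L,4L,\dots$, *epoch* $n$ consists of rounds $n+1,\dots,2n$.

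1. At its start, let $\hat J$ be the support of an optimal column strategy of $\bar A$ at floor $\mathbf b$. Freeze the estimate $\hat A_{\hat J}$ and set $\delta=\bar\delta$.
2. Before each round, halve $\delta$ until $\bar A$ has zero defect at $2\delta$. If $\delta$ falls below $\bar\delta L/n$, set it to $0$.
3. The start of the epoch and each change of $\delta$ begin a *phase*. In each phase, start for every $z$ a two-scale learner on $P(\mathbf b+\delta z)$, centered at a maximin strategy of the frozen $\hat A_{\hat J}$ on that set.
4. Steer with gain $\delta$. Learner $z_t$ supplies $p_t$ and receives $g_t$.

**Theorem 3 (Logarithmic regret).** Steer-OGD is surely fair. It has $R_T=O(\log T)$ on every non-degenerate game. On all games, $R_T\le C(m,\ell,\alpha)\sqrt T\log^{3/2}(eT)$.

By Theorem 1, the logarithmic order is optimal whenever some row is exposed.

In a non-degenerate game, let $u_t$ be the vector with entries summing to $1$ that equals $f_t$ on $I$ and earns the same against all columns of $\mathcal J$. Call epoch $n$ *balanced* if $n\ge K_0L$ and, at its start, $n_j\ge q_j^\star n/2$ for all $j\in\mathcal J$. The constant $K_0$ is used only in the analysis. The next lemma is proved in Appendix C.

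**Lemma 5 (Basis stability).** There are $K_0,\delta_0,\gamma>0$ such that, on the good event, every round of a balanced epoch satisfies:

- $\delta_t\ge\delta_0$ and $u_t\in P(f_t)$;
- $u_t\cdot a_j\ge V^\star-\delta_t\lambda\cdot z_t$ whenever $2\varepsilon_j\le\gamma$;
- the center in use is within $C\|\hat A_{\mathcal J}-A_{\mathcal J}\|$ of $u_t$, where $\hat A_{\mathcal J}$ is the frozen estimate.

*Proof of Theorem 3.* Put $\rho_t=V^\star-p_t\cdot a_{j_t}$ and $\Psi(s)=\sqrt{sL}\log(2+s/L)$. We work on the good event.

**Step 1 (A bound for all epochs).** A *block* $B$ is the set of rounds of one phase with a common $z$. Let $q_B$ be its empirical column distribution. In epoch $n$, Lemma 4 and concentration give
$$\sum_{t\in B}p_t\cdot a_{j_t}\ge|B|\,F(\mathbf b+\delta z,q_B)-C\sqrt{nL}.$$
Since $F$ is affine in the floor,
$$F(\mathbf b+\delta z,q_B)=\tfrac12F(\mathbf b,q_B)+\tfrac12F(\mathbf b+2\delta z,q_B).$$
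Take $\bar A$ and $\varepsilon_j$ from the last round of the phase, and let $\bar\lambda$ be a shadow-price vector of $\bar A$. We have $a_j\le\bar a_j\le a_j+2\varepsilon_j\mathbf 1$, so Lemma 1(a) applied to $\bar A$ gives
$$F(\mathbf b+2\delta z,q_B)\ge V^\star-2\delta\bar\lambda\cdot z-2\sum_jq_{B,j}\varepsilon_j.$$

Multiply by $|B|$ and sum over the blocks of the phase. The first error term totals $O(\sqrt{nL})$, by Lemma 3 and the martingale $Y_t-\sum_{s\le t}\delta_sz_s$. The second totals at most $2\sum_j(n_j+1)\varepsilon_j=O(\sqrt{nL})$.

Epoch $n$ has at most $2+\log_2(n/L)$ phases. Treat the initial uniform rounds as one more block. For every $s\le H$, cutting the play at $s$ gives
$$\sum_{t\le s}\rho_t\le C\Psi(s)-\frac12\sum_B|B|\bigl(F(\mathbf b,q_B)-V^\star\bigr).\tag{5}$$
Every term of the last sum is nonnegative, and here $C$ depends only on $m,\ell,\alpha$. With Lemma 3, this proves the bound for all games.

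**Step 2 (Balanced epochs).** Define a martingale with bounded increments by $M_0=0$ and
$$dM_t=(a_{j_t}-g_t)\cdot(u_t-p_t)+\lambda\cdot(\delta_tz_t-dY_t).$$
Only $O(L)$ rounds have $2\varepsilon_{j_t}>\gamma$. In a balanced epoch, Lemma 5 gives
$$\rho_t\le g_t\cdot(u_t-p_t)+\lambda\cdot dY_t+dM_t+\mathbf 1\{2\varepsilon_{j_t}>\gamma\}.\tag{6}$$
Such an epoch has $O(1)$ phases, because $\delta\ge\delta_0$. By Lemmas 4 and 5, the first term of (6) sums over any prefix of the epoch to at most
$$\chi_n=C+\frac Cn\sum_j\Bigl\|\sum_{t\le n:\,j_t=j}(g_t-a_j)\Bigr\|^2.$$
The inner sums are martingales evaluated at a deterministic time, so $\mathbb E\chi_n\le C$.

**Step 3 (Imbalance pays for the other epochs).** Let $\sigma\le T$ be the last round outside a balanced epoch. If $\sigma>2K_0L$, it lies in an unbalanced epoch $n\ge\sigma/2>K_0L$. The empirical distribution of the first $n$ columns then lies outside a fixed neighborhood of the unique minimizer $q^\star$. By convexity of $F(\mathbf b,\cdot)$, the blocks within the first $n$ rounds contribute at least $cn$ to the sum in (5). So, for every value of $\sigma$,
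$$\sum_{t\le\sigma}\rho_t\le C\Psi(\sigma)-c\sigma+CL.$$
Also $|M_\sigma|\le C\sqrt{\sigma L}$, and Lemma 3 gives $\max_{t\le T}\|Y_t\|\le C(L+\sqrt{\sigma L})$. Adding (6) for $\sigma<t\le T$ yields
$$\sum_{t\le T}\rho_t+\frac{2m}{1-\alpha}\max_{t\le T}\|Y_t\|_\infty-M_T\le\sum_n\chi_n+CL+\sup_{s\ge0}\bigl(C\Psi(s)-cs\bigr).$$
The supremum is $O(L)$, and there are at most $L$ epochs. Off the good event, the left side is $O(H)$. Taking expectations gives $\bar R_T=O(L)$. ∎

## 5 Two-sided sure fairness

Now the opponent must also be surely fair, with quota $b'=\beta/\ell$ for some $\beta\in(0,1)$. Both players know $T$. Regret is the worst case over surely fair opponents, measured against
$$V_2=\max_{p\ge\mathbf b}\ \min_{q\ge b'\mathbf 1}p^\top Aq.$$
Let $\mathfrak R_T$ be the smallest regret of a surely fair policy that knows $A$. With floors on probabilities instead of counts, the corresponding quantity is zero (Akash and Gajane, Remark 1).

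Define non-degeneracy as in Section 4.2, now with $\mathcal J=\{j:q_j^\star>b'\}$. Let $I'$ be the complement of $\mathcal J$. Suppose that floors bind on both sides, so $I$ and $I'$ are nonempty.

**Definition 3 (Floor game).** The *floor game* is the $I\times I'$ Schur complement
$$K=A_{II'}-\begin{pmatrix}A_{I\mathcal J}&\mathbf 1\end{pmatrix}M_{\mathcal B}^{-1}\begin{pmatrix}A_{\mathcal SI'}\\ \mathbf 1^\top\end{pmatrix}.$$
Write $\operatorname{val}(K)$ for its ordinary, unconstrained value.

**Theorem 4 (The floor game decides the winner).** Let the game be non-degenerate, with floors binding on both sides.

(a) If $\operatorname{val}(K)>0$, then $\mathfrak R_T=-\Theta(\sqrt T)$.

(b) If $\operatorname{val}(K)<0$, then $\mathfrak R_T=+\Theta(\sqrt T)$.

Moreover, one surely fair policy with bandit feedback and no knowledge of $A$ has, for all large $T$, regret at most $-c\sqrt T$ in case (a) and at most $C\sqrt T$ in case (b).

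Non-degeneracy is again generic, since the two-sided reparametrization of Akash and Gajane is an invertible linear map to an ordinary game. For a fixed basis, $K$ is a translate of $A_{II'}$ by a function of the other blocks. Hence $\operatorname{val}(K)=0$ only on a null set.

*Proof.* **Step 1 (Prices).** Let $\lambda=\lambda(q^\star)$. For $j\in I'$, let $\mu_j=p^\star\cdot a_j-\min_kp^\star\cdot a_k>0$. Let $X_t$ be the learner's surplus on $I$, and let $U_t>-\mathbf 1$ be the opponent's surplus on $I'$.

For $x\in\mathbb R^I$, define $\xi=\xi(x)\in\mathbb R^m$ and a scalar $\nu$ by
$$\xi_I=x,\qquad(\xi_{\mathcal S}^\top,\ \nu)=-x^\top\begin{pmatrix}A_{I\mathcal J}&\mathbf 1\end{pmatrix}M_{\mathcal B}^{-1}.$$
The entries of $\xi$ sum to zero. Also, $\xi\cdot a_j+\nu$ is zero on $\mathcal J$ and equals $(K^\top x)_j$ on $I'$. Expanding $e_{j_t}$ around $q^\star$ gives
$$\bigl(p^\star+\xi(x)\bigr)\cdot a_{j_t}=V_2-\lambda_I\cdot x+(\mu+K^\top x)\cdot dU_t.\tag{7}$$
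Thus the learner, through $x$, sets the price at which the opponent acquires surplus.

At $x=0$, the right side of (7) sums to at least $TV_2-\ell$. Run projected gradient ascent on $P(\mathbf b)$ with the estimates $g_t$ and step size $1/\sqrt T$, and repair it. It loses $O(\sqrt T)$ in expectation relative to $p^\star$ on the unforced rounds. By (2) and Doob's inequality, it has $O(\sqrt T)$ forced rounds in expectation. So regret $O(\sqrt T)$ is attainable without knowing $A$. Exchanging the players gives $|\mathfrak R_T|=O(\sqrt T)$.

**Step 2 (A policy for case (a)).** Assume for now that $A$ is known. Choose $x^0$ to maximize the smallest entry of $(x,K^\top x)$ subject to
$$K^\top x\le\mu/4,\qquad\|\xi(x)\|_\infty\le\tfrac1{10}\min\bigl\{b,\ \min_{i\in\mathcal S}(p_i^\star-b)\bigr\}.$$
Because $\operatorname{val}(K)>0$, both $x^0$ and $u=K^\top x^0$ are strictly positive. For $x$ within $o(1)$ of the segment $[-4x^0,4x^0]$, the vector $p^\star+\xi(x)$ has all entries at least $b/2$, and its entries in $\mathcal S$ are at least $b+c$.

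Let $t_0=\lceil T^{2/5}\rceil$, $n=\lfloor T/2\rfloor$ and $n'=\lceil T^{3/4}\rceil$. Cycle through the rows for $\lfloor b't_0/2\rfloor$ rounds, then play uniformly until time $t_0$. Afterwards play $p^\star+\xi(x_t)$ in three stages.

1. *The next $n$ rounds.* Put $Z_t=u\cdot(U_t-U_{t_0})$. Let $\tau$ be the first time in the stage with $Z_t\ge\sqrt n$, or its last round if there is none. Use
$$x_t=(1+h_t)x^0,\qquad h_t=\bigl(1-Z_{t-1}/\sqrt n\bigr)\mathbf 1\{t\le\tau\}.$$
2. *Until time $T-n'$.* Use the constant $x^{(2)}$ that brings the conditional mean of $X_{T-n'}$ to $3n'x^0$.
3. *The last $n'$ rounds.* Use the constant $x^{(3)}$ that brings the conditional mean of $X_T$ to $t_0\mathbf 1$.

After the initial cycling, *abort* if a surplus becomes negative or a proposed strategy has an entry below $b/2$. After an abort, always play a least-played row. The policy is surely fair by Lemma 2.

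**Step 3 (The policy does not abort).** Work on the good event with $H=T$ and $L=\log T$, for martingales stopped at any abort. Cycling gives every row a surplus of order $t_0$. Rows in $\mathcal S$ have drift at least $c$ from then on, as do rows in $I$ through stage 1. During these periods their surpluses fall by at most $O(\log T)$.

Since $U_t>-\mathbf 1$, we have $Z_t\ge-O(t_0)$, so $h_t\in[0,1+o(1)]$. Stage 1 therefore ends with $X=\kappa nx^0+o(n)$ for some $\kappa\in[1,2]$. Stage 2 has length $(1+o(1))n$, and its fluctuations are $O(\sqrt{T\log T})=o(n')$. Hence
$$x^{(2)}=-\kappa x^0+o(1),\qquad x^{(3)}=-3x^0+o(1).$$
The fluctuations in stage 3 are $O(\sqrt{n'\log T})=o(t_0)$. In stages 2 and 3 the mean path of $X$ is linear, and both of its endpoints exceed the fluctuations. So there is no abort, and $\|X_T\|=O(t_0)$.

**Step 4 (The gain).** Sum (7) over $t>t_0$. Besides $(T-t_0)V_2$, there are three contributions.

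First, $\mathbb E\sum_t\lambda_I\cdot x_t=\mathbb E\,\lambda_I\cdot(X_T-X_{t_0})=O(t_0)$.

Second, leaving out $h_t$, the prices in the three stages are
$$\pi_1=\mu+u,\qquad\pi_2=\mu-\kappa u+o(1),\qquad\pi_3=\mu-3u+o(1).$$
They satisfy $\pi_1\ge\pi_2\ge\pi_3\ge0$ coordinatewise. Their contribution is
$$(\pi_1-\pi_2)\cdot U_{t_0+n}+(\pi_2-\pi_3)\cdot U_{T-n'}+\pi_3\cdot U_T-\pi_1\cdot U_{t_0}\ \ge\ -O(t_0).$$
To profit from falling prices, the opponent would have to postpone its quotas, which sure fairness forbids.

Third, by (3) with time starting at $t_0$, the terms in $h_t$ contribute
$$\sum_th_t\,dZ_t=Z_\tau+\frac{Q_\tau-Z_\tau^2}{2\sqrt n}.$$
If the threshold is reached, then $Z_\tau=(1+o(1))\sqrt n$ and this is at least $(\frac12-o(1))\sqrt n$. Otherwise it is at least $Q_\tau/(2\sqrt n)-o(\sqrt n)$. In that case $Q_\tau\ge cn$: stage 1 contains at least $b'n-O(t_0)$ plays of columns in $\mathcal J$, and each changes $Z$ by $-b'\|u\|_1$.

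The first $t_0$ rounds and the complement of the good event cost $O(t_0)$. The expected payoff is therefore at least $TV_2+c\sqrt T$ for large $T$. This proves (a).

Exchanging the players replaces $A$ by $\mathbf 1\mathbf 1^\top-A^\top$ and $K$ by $-K^\top$. In case (b) the opponent can thus use the same policy, which proves (b).

**Step 5 (Unknown payoffs).** Estimate $A$ with the vectors $g_t$ from the rounds after the cycling. By time $t\ge t_0$, the opponent's quotas guarantee at least $b't/3$ samples of every column. On the good event, the running estimate is within $C\sqrt{\log T/t}$ of $A$. In particular, the estimate $\hat A$ at time $t_0$ is within $\varepsilon=T^{-1/6}$.

For large $T$, the matrix $\hat A$ has the same basis as $A$ and the same sign of $\operatorname{val}(K)$. If $\hat A$ is not in case (a), use the policy of Step 1. Otherwise make two changes to Step 2.

First, compute $x^0$ from $\hat A$, and define $\tau$ using $\hat u=\hat K^\top x^0$ in place of $u$. The entries of $x^0$ and $u$ remain bounded away from zero, and the constraints on $x^0$ hold up to $o(1)$. Since $U_t>-\mathbf 1$ and $\hat u\ge c\mathbf 1$, we have $\|U_t\|=O(\sqrt n)$ up to $\tau$. The estimated and true values of $Z_t$ thus differ by $o(\sqrt n)$ up to that time.

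Second, learn the prescribed strategy $p_t^\circ=p^\star+\xi(x_t)$ online. Split stage 1 at $\tau$, giving four segments in all. In each segment, $p_t^\circ=\Gamma(A)\varphi_t$, where $\Gamma$ is a known matrix-valued function that is Lipschitz near $A$. The feature $\varphi_t$ is $(1,(U_{t-1}-U_{t_0})/\sqrt n)$ in the first segment and $1$ in the others. It is bounded and observed.

Play $p_t=\Gamma_t\varphi_t$, where $\Gamma_t$ follows projected gradient ascent over the convex hull of $\{\Gamma(A'):\|A'-\hat A\|_\infty\le\varepsilon\}$. Use step size $\varepsilon/\sqrt T$ and gradients $(g_t+\hat\lambda_t)\varphi_t^\top$, where $\hat\lambda_t$ is the shadow-price vector of the running estimate.

The hull contains $\Gamma(A)$ and has diameter $O(\varepsilon)$. So $p_t$ is within $O(\varepsilon)$ of $p_t^\circ$, and in stages 2 and 3 it has exactly the same coordinates on $I$. Step 3 therefore still applies, with $h_t\in[-o(1),1+o(1)]$.

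The gradient-ascent bound, concentration, and $\|\hat\lambda_t-\lambda\|\le C\sqrt{\log T/t}$ give
$$\sum_{t>t_0}(a_{j_t}+\lambda)\cdot(p^\circ_t-p_t)\le C\varepsilon\sqrt{T\log T}=o(\sqrt T).$$
Combining this with (7),
$$\sum_{t>t_0}p_t\cdot a_{j_t}\ge\sum_{t>t_0}\Bigl[V_2-\lambda\cdot(p_t-p^\star)+(\mu+K^\top x_t)\cdot dU_t\Bigr]-o(\sqrt T).$$
Here $\mathbb E\sum_{t>t_0}\lambda\cdot(p_t-p^\star)=\mathbb E\,\lambda_I\cdot(X_T-X_{t_0})$. Step 4 now applies unchanged. ∎

**Example 2.** Let $A=\begin{pmatrix}1/2&3/4\\1/4&1/2+k\end{pmatrix}$ with $0<|k|<1/4$. Each player's first action is strictly dominant. With quotas on the row player alone, regret is bounded by Theorem 1(iii). With quotas on both players, $K=(k)$. The player who benefits when the two dominated actions coincide gains $\Theta(\sqrt T)$, whatever the fairness levels $\alpha,\beta\in(0,1)$.

## 6 Related work

**Learning in zero-sum games with bandit feedback.** Maiti et al. (2025) introduced small corrections around an estimated equilibrium to obtain polylogarithmic regret. Ito et al. (2026) obtain logarithmic regret against the pure maximin value, and Zhang (2026) covers all matrix games. None of these guarantees realized counts. We take from Zhang the squared run lengths, the $L^2$ sampling threshold, and the idea that imbalanced play by the opponent pays for estimation error. Lemma 4 combines gradient ascent (Zinkevich, 2003) with the aggregation of Even-Dar et al. (2008) and Sani et al. (2014).

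**Fairness and predictability.** The fair value is due to Akash and Gajane (2026). The quotas and the repair rule are due to Patil et al. (2021). The conflict between balance and unpredictability goes back to Blackwell and Hodges (1957). Spiro et al. (2023) prove square-root losses in Rock–Paper–Scissors-type games when one player's final counts are prescribed exactly. They also show that uniformly random ordering is optimal when both players' final counts are prescribed, so neither gains an advantage. Theorem 4 shows that anytime lower quotas behave differently. Our use of (3) is in the spirit of pathwise martingale inequalities (Beiglböck and Siorpaes, 2015).

**Online learning under constraints.** Fast rates from drift control under polyhedral or non-degeneracy assumptions are known for queueing networks (Huang and Neely, 2011) and bandits with knapsacks (Flajolet and Jaillet, 2015; Kumar and Kleinberg, 2022). The upper bounds in Theorem 1 follow this principle. In those models the randomness comes from the environment. Here it is the player's own, and a strategic opponent controls which payoffs can be learned.

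## 7 Conclusion and future directions

Against a free opponent, sure fairness allows polylogarithmic regret exactly when shadow prices are unique. When floors bind for both players, it typically transfers order $\sqrt T$ to the winner of the floor game.

Several questions remain. For degenerate regular games with an exposed row, our learning bounds leave a gap between $\log T$ and $\log^2T$. We have not determined when bounded regret in class (iii) survives learning. In the two-sided model, the existence of $\lim\mathfrak R_T/\sqrt T$, the case $\operatorname{val}(K)=0$, and unknown horizons are open.

## References

- S Akash and P. Gajane (2026). Fairness in two-player zero-sum games with bandit feedback. arXiv:2606.01159.
- M. Beiglböck and P. Siorpaes (2015). Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*.
- D. Blackwell and J. L. Hodges (1957). Design for the control of selection bias. *Ann. Math. Statist.*
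- B. Efron (1971). Forcing a sequential experiment to be balanced. *Biometrika*.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
- A. Flajolet and P. Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. Preprint.
- L. Huang and M. J. Neely (2011). Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automat. Control*.
- S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu (2026). Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348.
- R. Kumar and R. Kleinberg (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*.
- A. Maiti, K. Jamieson and L. J. Ratliff (2025). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.
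- B. O'Donoghue, T. Lattimore and I. Osband (2021). Matrix games with bandit feedback. *UAI*.
- V. Patil, G. Ghalme, V. Nair and Y. Narahari (2021). Achieving fairness in the stochastic multi-armed bandit problem. *JMLR*.
- A. Sani, G. Neu and A. Lazaric (2014). Exploiting easy data in online optimization. *NeurIPS*.
- S. Spiro, E. Surya and J. Zeng (2023). Semi-restricted Rock, Paper, Scissors. *Electron. J. Combin.*
- Y. Zhang (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Proof of Theorem 1(iii)

Let $I=\{i:\lambda_i>0\}$. For small $\delta>0$, set $f_i=b-\delta^2$ on $I$ and $f_i=b+\delta$ elsewhere. Let $p$ be maximin in $P(f)$. By (1) and Lemma 1(b),
$$V(f)=\min_jp\cdot a_j\le p\cdot w=V^\star-\lambda\cdot(p-\mathbf b)\le V(f).$$
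Hence $\phi(p)=0$ and $p_i=f_i$ on $I$.

Repair the policy that draws independently from $p$. No row is exposed, so $\phi(e_i)=0$ for $i\in I$. The regret is therefore at most $\lambda\cdot\mathbb ES(T)$ plus the expected number of forced plays outside $I$.

For $i\in I$, the surplus has drift at most $-\delta^2$ whenever it is nonnegative. By Hoeffding's lemma, $e^{\delta^2S_i}$ then contracts in conditional mean by a fixed factor. From a negative surplus, its next value is bounded. Thus $\sup_t\mathbb ES_i(t)<\infty$.

Let $n_0$ be the last $n$ at which some frequency among the first $n$ draws differs from $p$ by more than $\delta^2$. Hoeffding's inequality gives $\mathbb En_0<\infty$. After $n>n_0/\delta^2$ draws, each maximum in (2) is at most $2\delta^2n$. So every row outside $I$ has surplus at least
$$(\delta-\delta^2)n-\frac{\alpha(1+2\delta^2n)}{1-\alpha}.$$
For small fixed $\delta$, this is positive once $n$ exceeds a constant. Forced plays outside $I$ thus occur only during the first $O(1+n_0)$ draws. By (2), there are $O(1+n_0)$ of them. ∎

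## Appendix B: Proof of Lemma 4

Put $G=2/b$. Let $x_t$ and $y_t$ follow projected gradient ascent from $\hat u$, with step sizes $1/n$ and $1/\sqrt n$. By the standard bound, their regrets against $u$ are at most $\frac n2\|u-\hat u\|^2+G^2/2$ and $C\sqrt n$, respectively.

Set $\eta=\sqrt{L/n}/(2G)$ and $v_t=g_t\cdot(y_t-x_t)$, so that $|\eta v_t|\le1/2$. Starting from $\omega_1=\eta$, use
$$p_t=\frac{x_t+\omega_ty_t}{1+\omega_t},\qquad\omega_{t+1}=\omega_t(1+\eta v_t).$$
Then $(1+\omega_{t+1})/(1+\omega_t)=1+\eta\,g_t\cdot(p_t-x_t)$. Take logarithms and use $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$:
$$\eta\sum_tg_t\cdot(p_t-x_t)\ge\log(1+\omega_{\rm end})-\eta\ge\max\Bigl\{0,\ \log\eta+\eta\sum_tv_t-\eta^2nG^2\Bigr\}-\eta.$$
So $p_t$ loses at most $1$ relative to $x_t$. Relative to $y_t$, it loses at most $1+\eta^{-1}\log(1/\eta)+\eta nG^2\le C\sqrt{nL}$, since $\log n\le L$. ∎

## Appendix C: Proof of Lemma 5

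For a matrix $B$ whose $\mathcal J$-columns are near those of $A$, define two vectors:

- $u(B,f)$ sums to $1$, equals $f$ on $I$, and equalizes the columns of $\mathcal J$;
- $q(B)$ sums to $1$, is supported on $\mathcal J$, and equalizes the rows of $\mathcal S$.

Since $M_{\mathcal B}$ is invertible, both are Lipschitz in those columns, and $u$ is affine in $f$. Note that $u_t=u(A,f_t)$.

Fix $j_0\in\mathcal J$. The *slacks* of $(B,f)$ are $u_i-f_i$ for $i\in\mathcal S$ and $u\cdot(B_j-B_{j_0})$ for $j\notin\mathcal J$, where $u=u(B,f)$. They are affine in $f$. At $(A,\mathbf b)$ they are at least $4\gamma$ for some $\gamma>0$.

Throughout a balanced epoch, the $\mathcal J$-columns of $\hat A$ and $\bar A$ are within $C/\sqrt{K_0}$ of those of $A$. The other columns of $\bar A$ dominate those of $A$. Choose a small grid point $\delta_0$, and then $K_0\ge\bar\delta/\delta_0$ large enough that:

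- $q(\bar A)$ and $q(\hat A)$ are positive on $\mathcal J$, with best responses exactly $\mathcal S$ in their respective games;
- the slacks of $(\bar A,f)$ are at least $3\gamma$ whenever $\|f-\mathbf b\|_\infty\le2\delta_0$.

By complementary slackness, $q(\bar A)$ is the unique optimal column strategy of $\bar A$ at all these floors. Thus $\hat J=\mathcal J$, and the defect of $\bar A$ at $2\delta_0$ is zero. In particular, $\delta_t\ge\delta_0$.

For the gain $\delta$ actually in use, $\bar A$ has zero defect at $2\delta$. By Lemma 1(a), $q(\bar A)$ is optimal at $\mathbf b+2\delta z_t$. Complementary slackness forces the optimal row strategy there to be $u(\bar A,\mathbf b+2\delta z_t)$, so its slacks are nonnegative. At the midpoint $f_t$, the slacks of $\bar A$ are therefore at least $3\gamma/2$.

Both $u_t$ and $u(\hat A,f_t)$ are within $C/\sqrt{K_0}$ of $u(\bar A,f_t)$. For large $K_0$ they lie in $P(f_t)$, and
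$$u_t\cdot(a_j-a_{j_0})\ge\gamma-2\varepsilon_j\qquad(j\notin\mathcal J).$$
By (1), $u_t\cdot a_j=V^\star-\delta_t\lambda\cdot z_t$ for $j\in\mathcal J$. This proves the first two claims.

Finally, $(u(\hat A,f_t),q(\hat A))$ is a saddle point of the frozen game $\hat A_{\mathcal J}$ at floor $f_t$. By complementary slackness, $u(\hat A,f_t)$ is its only maximin strategy, and hence is the center. The Lipschitz bound gives the third claim. ∎
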